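\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymmetric control of large vehicular formations:\\ the price of a stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a large formation of double-integrator vehicles can combine a large stability margin with low sensitivity to disturbances. Each link of the information graph may carry its own linear time-invariant controller, which uses relative measurements and has uniformly bounded gain of proportional-derivative type. Lags and delays are allowed, and neither symmetry nor homogeneity is assumed. Let $N$ be the number of vehicles, $D$ the depth of the graph, and $M$ the peak gain from the reference vehicle to a deepest vehicle. If the static gains are bounded below by a positive constant, a stability margin $S\le1$ forces $\log M\ge cSD(D/N)^{\kappa}$, with $\kappa<1$, on every directed graph. For platoons with bounded sensing range this gives $M\ge e^{cNS}$, and the order of the exponent is attained. For planar formations of bounded density and sensing range, a size-independent margin forces super-polynomial amplification. Two further laws hold for a size-independent margin that survives a small fixed increase of the common vehicle mass. On directed graphs with nonnegative gains, $M\ge e^{cD^2/N}$. On every undirected graph of bounded degree, with arbitrarily asymmetric static gains that are bounded below, $M\ge e^{cD}$. The orders of these exponents are also attained. The lower bounds extend to the $H_\infty$ norm from disturbances to position errors, and to continuously differentiable sector-bounded nonlinear controllers.
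\end{abstract}

\section{Introduction}
A formation of automated vehicles should recover quickly from initial errors and should not amplify disturbances. The first property is commonly measured by the \emph{stability margin}, the distance of the closed-loop eigenvalues from the imaginary axis. The second is measured by an $H_\infty$ norm. When the vehicles use only relative measurements, the two are hard to obtain together.

Hao and Barooah~\cite{HB11} quantified this conflict for two types of information graphs, with the same gains on all links. A directed tree has a size-independent margin, but its amplification grows geometrically with depth, as in predecessor following~\cite{SPH}. An undirected graph of bounded degree has polynomial amplification, but its margin tends to zero. They listed the sensitivity of general asymmetric control, linear or nonlinear, as an open problem. Asymmetry is the known way to improve the margin~\cite{BMH}. Applied to the velocity gains of a platoon, it gives a margin of order $1/N$~\cite{HB10}. Applied equally to the position and velocity gains of a lattice, it gives a size-independent margin~\cite{HB12}. It is therefore natural to ask whether some graph, with suitable controllers on its links, has both the margin of a directed tree and the sensitivity of an undirected graph.

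The closest earlier results concern nearest-neighbor platoons. Tangerman, Veerman and Sto\v{s}i\'c~\cite{TVS} showed that equal asymmetry in position and velocity gives exponential amplification. Herman, Martinec, Hur\'ak and \v{S}ebek~\cite{HMHS,HMHS2} proved that a uniform lower bound on the Laplacian eigenvalues does the same, provided that all link controllers are multiples of one transfer function. For homogeneous platoons with different position and velocity asymmetries, \cite{MHS,HKA} identify position asymmetry as a cause of string instability. Middleton and Braslavsky~\cite{MB} treat heterogeneous strings with limited communication range under a specification on the settling response, rather than on the eigenvalues. Farnam and Sarlette~\cite{FS} obtain polynomial lower bounds for very general homogeneous controllers. With different controllers on the links of a general graph, the closed loop no longer splits into modes of a Laplacian, and the product formula on which~\cite{HMHS} rests is not available.

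In this paper we show that the conflict persists in that generality, and we determine its size. Let $D$ be the depth of the graph, $S$ the margin, and $M$ the peak gain from the reference vehicle to a vehicle at depth $D$. A margin is called $\delta$-robust if it persists when all masses are multiplied by any common factor in $[1,1+\delta]$. For link controllers of bounded gain (Assumption~\ref{as:bound}) we prove the following.
\begin{enumerate}
\item If the static gains are bounded below by a positive constant, then $\log M\ge cSD(D/N)^\kappa$, with $\kappa<1$, on every directed graph. No robustness is needed. For platoons of bounded range the optimal $\log M$ is of order $NS$ when $1/(34N)\le S\le1/34$, so the largest margin compatible with polynomial amplification is of order $(\log N)/N$. For planar formations of bounded density and range, $\log M\ge cSN^{(1-\kappa)/2}$.
\item If the gains are merely nonnegative and the margin is $\delta$-robust, then $\log M\ge c\delta S^2D^2/N$ on every directed graph. For all $N$ and $D$ there is a formation with a robust margin $1/2$ and $M\le\sqrt2\,e^{D^2/N}$.
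\item On every undirected graph of bounded degree, with static gains that are bounded below but arbitrarily asymmetric, a $\delta$-robust margin forces $\log M\ge c\delta S^2D$. A robust margin $1/8$ with $\log M=O(D)$ is achievable on every such graph.
\end{enumerate}
The theorems do not exclude a non-robust size-independent margin with low sensitivity on wide graphs such as 3-D lattices. We do not claim that the dependence on $S$ and $\delta$ in the last two bounds is sharp.

The proofs use the transfer functions on both sides of the imaginary axis, and they adapt several ideas from other settings. Growth estimates in sectors go back to Keldysh's work on operator pencils; see~\cite{Markus}. The relation between finite propagation speed and the slowness of a random walk is that of~\cite{Carne,CS}. The conformal map for an uncertain gain is Tannenbaum's~\cite{Tannenbaum}, and we combine it with the Schwarz lemma for the spectral radius~\cite{Globevnik}.

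Section~\ref{sec:problem} describes the model. Section~\ref{sec:nominal} treats the nominal margin, and Section~\ref{sec:robust} the robust margin. Nonlinear controllers are considered in Section~\ref{sec:nonlinear}, and Section~\ref{sec:conc} concludes. The auxiliary propositions are proved in the appendix.

\section{Information graphs and problem statement}\label{sec:problem}
\subsection{Information graphs}
There are $N$ followers, labeled $1,\dots,N$, and a reference vehicle, labeled $0$. Follower $i$ measures its position relative to the vehicles in a set $\Nb_i$. Each pair $(i,j)$ with $j\in\Nb_i$ is a \emph{link}. The \emph{depth} $d_i$ of vehicle $i$ is the least number of links in a chain from $i$ to $0$. We assume that all depths are finite, that is, the graph has a spanning tree. We put $D=\max_i d_i$ and fix any follower $a$ with $d_a=D$. The number of followers that measure the reference is denoted by $n_0$.

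The graph is \emph{undirected} if $j\in\Nb_i$ implies $i\in\Nb_j$ for all followers $i,j$. This is a property of the sensing only, and the two directions of an edge may use different controllers. For an undirected graph, $\ell$ denotes one plus the largest diameter of a connected component of the graph of followers. We have
\begin{equation}\label{eq:ell}
D\le \ell\le 2n_0D .
\end{equation}
Indeed, a shortest chain from $a$ to $0$ contains a geodesic with $D$ followers. Also, each follower is within distance $D-1$ of one of the $n_0$ followers of depth one, and at most $2D-1$ vertices of a geodesic can be that close to the same one.

\subsection{Problem statement}
Let $\tilde p_i$ be the deviation of vehicle $i$ from its place in a rigid formation that moves at constant velocity. The dynamics and the control law are
\begin{equation}\label{eq:model}
m\ddot{\tilde p}_i=u_i+w_i,\qquad
u_i=-\sum_{j\in\Nb_i}C_{ij}(s)\,(\tilde p_i-\tilde p_j),
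\end{equation}
where $w_i$ is a disturbance and $C_{ij}$ is the transfer function of link $(i,j)$. The nominal mass is $m=1$. The first of the following assumptions is in force throughout. The second is used only where stated.

\begin{assumption}\label{as:bound}
Each $C_{ij}$ is analytic in $\re s>-1$ and real on the real axis. For some $K\ge1$ and all $i$, $\sum_{j\in\Nb_i}|C_{ij}(s)|\le K(1+|s|)$ in that half-plane.
\end{assumption}

\begin{assumption}\label{as:attract}
For some $0<\varepsilon\le1$, every link has $C_{ij}(0)\ge\varepsilon$.
\end{assumption}

The main example is proportional-derivative (PD) control, $C_{ij}=k_{ij}+b_{ij}s$, with no relation imposed between the position gains $k_{ij}$ and the velocity gains $b_{ij}$. After a choice of time unit, Assumption~\ref{as:bound} also admits bounded actuator lags, bounded delays and unequal masses, all absorbed into $C_{ij}$. It excludes integral action and acceleration feedforward. The letter $c$ denotes positive constants whose dependence is stated in each result. They never depend on $N$, $D$, $S$ or $\delta$.

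The grounded Laplacian $L_g(s)$ is the $N\times N$ matrix with diagonal entries $\sum_{j\in\Nb_i}C_{ij}(s)$ and off-diagonal entries $-C_{ij}(s)$, where $C_{ij}=0$ if there is no link. Define
\[
\chi(s)=\det(s^2I+L_g(s)),\qquad G(s)=(s^2I+L_g(s))^{-1},\qquad T(s)=G(s)L_g(s)\one .
\]
Here $G$ is the transfer function from $w$ to $\tilde p$. Since $(L_g\one)_i=C_{i0}$, the entry $T_i$ is the transfer function from $\tilde p_0$ to $\tilde p_i$. With the convention $T_0=1$,
\begin{equation}\label{eq:T}
\Big(s^2+\sum_{j\in\Nb_i}C_{ij}\Big)T_i=\sum_{j\in\Nb_i}C_{ij}T_j .
\end{equation}

\begin{definition}
Let $0<S\le1$ and $0<\delta\le1$. The formation has \emph{margin $S$} if $\chi(s)\ne0$ for $\re s>-S$. It is \emph{stable} if it has some margin. It has \emph{$\delta$-robust margin $S$} if $\det(ms^2I+L_g(s))\neq0$ for $\re s>-S$ and all $m\in[1,1+\delta]$.
\end{definition}

For PD control, margin $S$ means that the stability margin of~\cite{HB11} is at least $S$. Robustness refers to a single real parameter that is common to all vehicles. For a stable formation we measure sensitivity, always at the nominal mass, by
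\[
AF=\sup_\omega\|G(\jj\omega)\|_2,\qquad M=\sup_\omega|T_a(\jj\omega)| .
\]
The first is the \emph{amplification factor} of~\cite{HB11}, and the second is the leader-to-follower gain of~\cite{TVS,HMHS}. Since $T(0)=\one$, we have $M\ge1$. The next proposition says that the motion of the reference reaches vehicle $a$ with a delay of order $D$. It also converts every lower bound on $M$ into one on $AF$.

\begin{proposition}\label{pr:delay}
Let $R=6K$ and $\nu=(\log2)/R$. A stable formation satisfies
\begin{align}
|T_a(s)|&\le M e^{-\nu D\re s}\qquad(0\le\re s\le R),\label{eq:delay}\\
AF&\ge \frac{M}{7K^2\sqrt{n_0}} .\label{eq:AFM}
\end{align}
\end{proposition}

\section{Sensitivity with a nominal stability margin}\label{sec:nominal}
\subsection{General information graphs}
\begin{theorem}\label{th:nominal}
Consider a formation on any information graph that satisfies Assumptions~\ref{as:bound} and~\ref{as:attract} and has margin $S$. Then
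\[
\log M\ \ge\ c\,S\,D\Big(\frac DN\Big)^{\kappa},
\]
where $c>0$ and $\kappa\in(0,1)$ depend only on $K$ and $\varepsilon$.
\end{theorem}

The proof needs two estimates in the left half-plane. The first comes from the sign of the static gains and the second from the margin. Put
\[
r_0=\frac{\varepsilon}{8K},\qquad \theta_0=\frac{\varepsilon}{8K^{3/2}} .
\]

\begin{proposition}\label{pr:cone}
Under Assumptions~\ref{as:bound} and~\ref{as:attract}, $|T_a(-re^{\jj\theta})|\le1$ for $0<r\le r_0$ and $|\theta|\le\theta_0$.
\end{proposition}

\begin{proposition}\label{pr:left}
Under the hypotheses of Theorem~\ref{th:nominal}, $|T_a(s)|\le Me^{\Lambda N|s|}$ for $\re s\le0$ and $|s|\le S/4$, where $\Lambda\ge1$ depends only on $K$ and $\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:nominal}]
Let $\rho=r_0S$, so that $\rho\le r_0$ and $\rho\le S/8$. The function $F=\log(|T_a|/M)$ is subharmonic in a neighborhood of the disk $|s|\le\rho$, and $F(0)=-\log M$. Define $\gamma>2$ by $\pi/\gamma=\pi/2-\theta_0$, and consider the sector
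\[
\Sigma=\{\jj re^{\jj\varphi}:\ 0<r<\rho,\ 0<\varphi<\pi/\gamma\}.
\]
One straight side of $\Sigma$ lies on the imaginary axis, and the other lies in the cone of Proposition~\ref{pr:cone}. Hence $F\le0$ on both. On the arc, $F\le\Lambda N\rho$ by Proposition~\ref{pr:left}. The map $z=(s/(\jj\rho))^\gamma$ takes $\Sigma$ onto the upper half of the unit disk, where the harmonic measure of the arc is $\frac2\pi\arg\frac{1+z}{1-z}\le2|z|$. The maximum principle gives
\begin{equation}\label{eq:sector}
F(s)\le2\Lambda N\rho\,(|s|/\rho)^\gamma
\end{equation}
in $\Sigma$. The same holds in the conjugate sector, because $F(\bar s)=F(s)$, and in the cone between the two sectors, where $F\le0$. So \eqref{eq:sector} holds in the whole left half-disk.

Now apply the sub-mean-value inequality on a circle $|s|=r<\rho$. Using \eqref{eq:delay} on its right half and \eqref{eq:sector} on its left half,
\[
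-\log M=F(0)\le-\frac{\nu Dr}{\pi}+\Lambda Nr\,(r/\rho)^{\gamma-1}.
\]
Choose $r$ so that $(r/\rho)^{\gamma-1}=\nu D/(2\pi\Lambda N)$. This number is less than $1$ since $D\le N$. With $\kappa=1/(\gamma-1)<1$ we obtain
\[
\log M\ge\frac{\nu Dr}{2\pi}=\frac{\nu r_0}{2\pi}\,SD\Big(\frac{\nu D}{2\pi\Lambda N}\Big)^{\kappa}.\qedhere
\]
\end{proof}

\subsection{Platoons and planar formations}
A \emph{platoon of range $q$} is a formation in which $|i-j|\le q$ for every link. A \emph{planar formation of range $q$} is one in which the desired positions of vehicles $0,\dots,N$ lie in a plane, are at least $1$ apart, and are at most $q$ apart on every link. Links may be one-way in both cases.

\begin{corollary}\label{co:platoon}
Suppose that Assumptions~\ref{as:bound} and~\ref{as:attract} hold and the formation has margin $S$. With $c$ depending only on $K,\varepsilon,q$:
\begin{enumerate}
\item a platoon of range $q$ has $M\ge e^{cNS}$ and $AF\ge c\,e^{cNS}$;
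\item a planar formation of range $q$ has $\log M\ge cSN^{(1-\kappa)/2}$ and $AF\ge cM$.
\end{enumerate}
Conversely, for every $N$ and $1/(34N)\le S\le1/34$ there is a PD platoon of range $1$, with $K=2$ and $\varepsilon=1$, that has $1$-robust margin $S$ and
\[
M\le e^{222NS},\qquad AF\le34N^2e^{222NS}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:platoon}]
In a platoon, $D\ge N/q$ and $n_0\le q$. In a planar formation, a comparison of areas gives $N\le(2qD+1)^2$ and $n_0\le(2q+1)^2$. The lower bounds follow from Theorem~\ref{th:nominal} and \eqref{eq:AFM}.

For the converse we connect in series short platoons with the velocity-only asymmetry of~\cite{HB10,HKA}. Let $n=\lfloor1/(34S)\rfloor$, so that $1\le n\le N$. Cut the platoon into $B=\lceil N/n\rceil\le136NS$ consecutive blocks of length at most $n$. Put $C_{i,i-1}=1+s$ for all $i$, and $C_{i,i+1}=1$ when $i$ and $i+1$ are in the same block. There are no other links.

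Fix $m\in[1,2]$. Number the vehicles of one block $1,\dots,h$, and give the index $0$ to the vehicle ahead of it. With $v_i=\dot{\tilde p}_i$, $e_i=\tilde p_{i-1}-\tilde p_i$ and the convention $e_{h+1}=0$, the block obeys
\[
m\dot v_i=e_i-e_{i+1}+\dot e_i+w_i .
\]
Following the multiplier method for wave equations~\cite{Komornik}, define
\[
E=\frac12\sum_{i=1}^h(mv_i^2+e_i^2),\qquad
W=\sum_{i=1}^h\Big(1+\frac ih\Big)\Big(mv_ie_i-\frac{e_i^2}2\Big),\qquad V=E-\frac W{12}.
\]
Since $|W|\le2(\sqrt2+1)E\le5E$, we have $\frac7{12}E\le V\le\frac{17}{12}E$. Note that $v_i\dot e_i=\frac12(v_{i-1}^2-v_i^2-\dot e_i^2)$ and $e_i(e_i-e_{i+1})\ge\frac12(e_i^2-e_{i+1}^2)$. Summation by parts gives, with Euclidean norms over the block,
\begin{align*}
\dot E&=v_0e_1+\tfrac12(v_0^2-v_h^2)-\tfrac12|\dot e|^2+v^Tw,\\
\dot W&\ge\tfrac12e_1^2+E/h-3v_h^2-2|\dot e|^2-2|e||w| .
\end{align*}
Using $v_0e_1-e_1^2/24\le6v_0^2$, $|v|+|e|/6\le2\sqrt E$ and $h\le n$, we find
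\[
\dot V\le-\frac E{12n}+\frac14(26v_0^2-v_h^2)+2\sqrt E\,|w| .
\]
Let $\mathcal V$ and $\mathcal E$ be the sums of $V$ and $E$ over all blocks, with weight $26^{-k}$ on the $k$-th block. The boundary terms telescope. In the original numbering, and with $w$ now the full disturbance vector,
\begin{equation}\label{eq:diss}
\dot{\mathcal V}\le-\frac{\mathcal E}{12n}+\frac14\big(v_0^2-26^{-B}v_N^2\big)+2\sqrt{\mathcal E}\,|w| .
\end{equation}
With no inputs, $\dot{\mathcal V}\le-\mathcal V/(17n)$. So all eigenvalues have real part at most $-1/(34n)\le-S$.

With $w=0$, integrating \eqref{eq:diss} from rest gives $M\le26^{B/2}\le e^{222NS}$. With $\tilde p_0=0$, it gives $\int\mathcal E\le(24n)^2\int|w|^2$. Finally, over the whole platoon, $|\tilde p|^2\le N^2|e|^2\le2N^226^B\mathcal E$. Hence $AF\le34nN26^{B/2}$.
\end{proof}

\begin{remark}
In this class of platoons, amplification that is polynomial in $N$ requires $S=O((\log N)/N)$, and that order is achievable. Thus the margin $1/N$ obtained in~\cite{HB10} is within a logarithm of the best one compatible with polynomial amplification. Heterogeneity, dynamic compensation and a longer bounded sensing range do not change this.
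\end{remark}

\section{Sensitivity with a robust stability margin}\label{sec:robust}
For general link controllers the closed-loop eigenvalues are not functions of the eigenvalues of any one Laplacian. The next proposition shows that tolerance to a single real parameter restores a connection between them.

\begin{proposition}\label{pr:gap}
If the formation has $\delta$-robust margin $S$, then for every $\sigma\ge0$, each eigenvalue $\lambda$ of $L_g(\sigma)$ satisfies $|\lambda+\sigma^2|\ge\delta S^2$.
\end{proposition}

Suppose now that $\sigma>0$ and all $C_{ij}(\sigma)\ge0$. Consider the random walk that starts at $a$, jumps from $i$ to $j$ at rate $C_{ij}(\sigma)$, and stops at $0$. If $L_g(\sigma)$ is invertible, the walk stops almost surely, and its mean duration is
\begin{equation}\label{eq:tau}
\tau(\sigma)=\big(L_g(\sigma)^{-1}\one\big)_a=\int_0^\infty\big(e^{-tL_g(\sigma)}\one\big)_a\,dt .
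\end{equation}
Low sensitivity forces this walk to be slow.

\begin{proposition}\label{pr:walk}
Let the formation be stable and let $0<\sigma\le1$. If all $C_{ij}(\sigma)\ge0$ and $L_g(\sigma)$ is invertible, then $\log M\ge\nu D\sigma-\sigma^2\tau(\sigma)$.
\end{proposition}

\subsection{Directed graphs}
With a robust margin, no positive lower bound on the gains is needed. In particular, the following theorem covers all PD controllers with bounded nonnegative gains, including arbitrarily weak links and links that use velocity only.

\begin{theorem}\label{th:directed}
Consider a formation on any information graph that satisfies Assumption~\ref{as:bound}, with $C_{ij}(\sigma)\ge0$ for $0\le\sigma\le1$. If it has $\delta$-robust margin $S$, then
\[
\log M\ \ge\ \frac{\delta S^2}{600K^2}\,\frac{D^2}{N}.
\]
Conversely, for all $1\le D\le N$ there is a formation with $N$ followers, depth $D$, nonnegative PD gains and $K=2$, that has $1$-robust margin $1/2$ and
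\[
M\le\sqrt2\,e^{D^2/N},\qquad AF\le\sqrt2\,Ne^{D^2/N}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:directed}]
Let $\sigma=\nu\delta S^2D/(4N)$ and $L=L_g(\sigma)$. Since $\sigma^2\le\delta S^2/2$, Proposition~\ref{pr:gap} shows that every eigenvalue of $L$ has modulus at least $\delta S^2/2$. The entry $(L^{-1})_{ij}$ is the mean time spent at $j$ by the walk started at $i$. By the Markov property it is at most $(L^{-1})_{jj}$. Therefore
\[
\tau(\sigma)\le\tr L^{-1}\le\frac{2N}{\delta S^2}.
\]
Proposition~\ref{pr:walk} now gives $\log M\ge\nu^2\delta S^2D^2/(8N)$, and $\nu^2/8\ge1/(600K^2)$.

For the converse, let $n=\lfloor N/D\rfloor\ge N/(2D)$ and form $D$ layers of $n$ vehicles. Any remaining vehicles follow the reference directly, with $C_{i0}=1+2s$. Let $y_k$ be the mean position error of layer $k$, and let $y_0=\tilde p_0$. The $i$-th vehicle of layer $k$ uses
\[
u_{k,i}=(\tilde p_{k,i-1}-\tilde p_{k,i})+2(\dot y_{k-1}-\dot{\tilde p}_{k,i}),\qquad \tilde p_{k,0}:=y_{k-1}.
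\]
This has the form \eqref{eq:model}, with nonnegative PD gains and $K=2$. The vehicles of layer $k$ have depth $k$. The matrix $ms^2I+L_g(s)$ is triangular, with diagonal entries $ms^2+2s+1$. For $m\in[1,2]$ their roots have real part $-1/m\le-1/2$.

For $m=1$ we have $(s+1)^2\tilde p_{k,i}=\tilde p_{k,i-1}+2sy_{k-1}+w_{k,i}$. The solution is
\[
\tilde p_{k,i}=t_i(s)y_{k-1}+\sum_{j=1}^i\frac{w_{k,j}}{(s+1)^{2(i-j+1)}},\qquad
t_i(s)=\frac{2+s(s+1)^{-2i}}{s+2}.
\]
On the imaginary axis $|t_i|\le(2+|\omega|)/\sqrt{4+\omega^2}\le\sqrt2$, and
\[
\Big|\frac1n\sum_{i=1}^nt_i\Big|=\Big|\frac2{s+2}+\frac{1-(s+1)^{-2n}}{n(s+2)^2}\Big|\le1+\frac1{2n}.
\]
So at each frequency $|y_k|\le(1+\frac1{2n})|y_{k-1}|+\sum_j|w_{k,j}|$. It follows that every position error is at most $\sqrt2\,e^{D/(2n)}(|\tilde p_0|+\|w\|_1)$ in modulus. This includes the remaining vehicles, which obey the same equation as the first vehicle of layer $1$. Both bounds follow from $D/(2n)\le D^2/N$ and $\|w\|_1\le\sqrt N\|w\|_2$.
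\end{proof}

\begin{remark}
The sign conditions in Theorems~\ref{th:nominal} and~\ref{th:directed} cannot be dropped. Let $L$ be the grounded Laplacian of the directed path, and take the serial consensus law $u=-2L\dot{\tilde p}-L^2\tilde p$ of Hansson and Tegling~\cite{HT}. This is a platoon of range $2$ with $1$-robust margin $1/2$. Since $G=(sI+L)^{-2}$, it has $AF\le N^2$. Its gain on the second predecessor is $-1$.
\end{remark}

\subsection{Undirected graphs}
In the layered formation above, adding vehicles at a fixed depth reduces $M$ to a constant. This cannot happen on an undirected graph with $\ell=O(D)$ when all static gains are bounded below. Let $\lambda_1$ be the eigenvalue of smallest real part of $L_g(0)$, the matrix of position gains. Under Assumption~\ref{as:attract}, $L_g(0)$ is a nonsingular M-matrix, so $\lambda_1$ is real and positive~\cite{BP}.

\begin{theorem}\label{th:undirected}
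Consider a stable formation on an undirected information graph that satisfies Assumptions~\ref{as:bound} and~\ref{as:attract}. Then
\[
\log M\ \ge\ c\,\lambda_1\,\frac{D^2}{\ell},
\]
where $c$ depends only on $K$ and $\varepsilon$. If the formation has $\delta$-robust margin $S$, then $\lambda_1\ge\delta S^2$, and hence $\log M\ge c\,\delta S^2D^2/\ell$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:undirected}]
The last statement is Proposition~\ref{pr:gap} with $\sigma=0$. For the first, note that $L_g(s)$ is block diagonal, with one block for each component of the graph of followers. We work with the block that contains $a$. At $s=0$ it is irreducible, so it has a positive eigenvector $\phi$ with eigenvalue at least $\lambda_1$. Normalize $\min_i\phi_i=1$, and put $\phi_0=0$. The inequality $(L_g(0)\phi)_i\ge0$ gives $\varepsilon\phi_j\le K\phi_i$ on every link $(i,j)$. Since all edges between followers are two-way, a chain of at most $\ell-1$ links leads from a minimizer of $\phi$ to $a$. Hence
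\[
\phi_a\le(K/\varepsilon)^{\ell-1}.
\]

Let $0<\sigma\le\lambda_1\varepsilon^2/(8K^3)$. Since $\lambda_1\le\tr L_g(0)/N\le K$, we have $\sigma\le r_0$. By the estimates \eqref{eq:cauchy} in the appendix, all $C_{ij}(\sigma)$ on links are positive, so $L_g(\sigma)$ is invertible, and
\[
\big|\big((L_g(\sigma)-L_g(0))\phi\big)_i\big|\le\sum_{j\in\Nb_i}4K\sigma|\phi_i-\phi_j|\le4K\sigma(K/\varepsilon)^2\phi_i\le\tfrac12\lambda_1\phi_i .
\]
Thus $L_g(\sigma)\phi\ge\frac12\lambda_1\phi$. The matrix $e^{-tL_g(\sigma)}$ is nonnegative with row sums at most one, and $\one\le\phi$. So the integrand in \eqref{eq:tau} is at most $\min\{1,e^{-\lambda_1t/2}\phi_a\}$, and
\[
\tau(\sigma)\le\frac{2(1+\log\phi_a)}{\lambda_1}\le\frac{\Gamma\ell}{\lambda_1},\qquad\Gamma=2\log(3K/\varepsilon).
\]
Take $\sigma=\eta\lambda_1D/\ell$, where $\eta=\min\{\varepsilon^2/(8K^3),\,\nu/(2\Gamma)\}$. This is admissible because $D\le\ell$. Proposition~\ref{pr:walk} gives $\log M\ge\frac12\nu\eta\,\lambda_1D^2/\ell$.
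\end{proof}

\begin{remark}
Consider a cubic lattice of side $D$ in dimension $d$, one face of which measures the reference. Then $\ell\le dD$. The asymmetric position gains of~\cite{HB12} keep $\lambda_1$ bounded away from zero. By Theorem~\ref{th:undirected}, a formation with these position gains is either unstable or has $M\ge e^{cD}$, whatever velocity gains or compensators satisfying Assumption~\ref{as:bound} are used.
\end{remark}

\begin{corollary}\label{co:undirected}
Consider any connected undirected information graph in which every vehicle, including the reference, has degree at most $q$. Under Assumptions~\ref{as:bound} and~\ref{as:attract}, a $\delta$-robust margin $S$ implies
\[
M\ge e^{c\delta S^2D},\qquad AF\ge c\,e^{c\delta S^2D},
\]
where $c$ depends only on $K,\varepsilon,q$. Conversely, every such graph admits PD gains with $K=q$ and $\varepsilon=1/(4q^2)$ that give $1$-robust margin $1/8$ and $AF\le4(2q)^D$.
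\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:undirected}]
The lower bounds follow from Theorem~\ref{th:undirected}, \eqref{eq:ell} and \eqref{eq:AFM}, since $n_0\le q$.

For the converse we use equal position and velocity asymmetry, as in~\cite{HB12}. Let $C_{ij}=k_{ij}(1+s)$, with $k_{ij}=\varepsilon$ if $d_j=d_i+1$ and $k_{ij}=1$ on all other links. Put $Q=\operatorname{diag}(\varepsilon^{d_i/2})$. The matrix $QL_g(0)Q^{-1}$ is symmetric. Its off-diagonal entries are $-1$ on edges within one depth and $-\sqrt\varepsilon$ on edges between consecutive depths. Every follower has a neighbor of smaller depth, so by Gershgorin's theorem each eigenvalue satisfies $\lambda\ge1-q\sqrt\varepsilon=1/2$.

For $m\in[1,2]$, the roots of $ms^2+\lambda(1+s)$ either are real and less than $-1$, or have real part $-\lambda/(2m)\le-1/8$. Moreover,
\[
|\lambda-\omega^2+\jj\lambda\omega|^2\ge\min\{\lambda^2/4,\lambda^3/2\}\ge1/16 ,
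\]
as one sees by comparing $\omega^2$ with $\lambda/2$. Hence $AF\le4\|Q\|\|Q^{-1}\|\le4(2q)^D$.
\end{proof}

\section{Sensitivity with non-linear control}\label{sec:nonlinear}
We now consider the asymmetric and heterogeneous version of the nonlinear law of~\cite{HB11},
\begin{equation}\label{eq:nl}
u_i=-\sum_{j\in\Nb_i}\Big(f_{ij}(\tilde p_i-\tilde p_j)+g_{ij}(\dot{\tilde p}_i-\dot{\tilde p}_j)\Big),
\end{equation}
with $\tilde p_0=0$ and state $x=(\tilde p,\dot{\tilde p})$. The amplification factor is the $L_2$ gain from $w$ to $\tilde p$. We say that the formation \emph{converges at rate $S$} if all undisturbed solutions that start near the origin satisfy $|x(t)|\le\beta e^{-St}|x(0)|$. The constant $\beta$ and the neighborhood may depend on $N$ and $m$ in any way.

\begin{corollary}\label{co:nonlinear}
Let each follower have at most $q$ neighbors. Let $f_{ij},g_{ij}$ be continuously differentiable, with $\varepsilon z^2\le zf_{ij}(z)\le K_1z^2$ and $0\le zg_{ij}(z)\le K_1z^2$, where $0<\varepsilon\le1\le K_1$. Then the lower bounds on $AF$ in Corollaries~\ref{co:platoon} and~\ref{co:undirected} hold for \eqref{eq:nl}, with $K=qK_1$. Here margin $S$ is read as convergence at rate $S$ for $m=1$, and $\delta$-robust margin $S$ as convergence at rate $S$ for every $m\in[1,1+\delta]$.
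\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:nonlinear}]
The linearization has $C_{ij}=f_{ij}'(0)+g_{ij}'(0)s$, which satisfies both assumptions. Multiply the initial state and a continuous disturbance by $\mu$, divide the solution by $\mu$, and let $\mu\to0$. On each finite time interval the result converges uniformly to the solution of the linearization. The linearization therefore inherits both the decay estimate and any bound on the $L_2$ gain. So it has the stated margin, and its amplification factor is at most that of \eqref{eq:nl}.
\end{proof}

\section{Conclusion}\label{sec:conc}
The conflict between margin and sensitivity found in~\cite{HB11} is not peculiar to trees or to identical gains. For bounded link controllers whose static gains are bounded below, a margin $S$ costs a factor $e^{\Theta(NS)}$ in a platoon of bounded range, over the range of $S$ in Corollary~\ref{co:platoon}. A robust size-independent margin costs $e^{\Theta(D)}$ on every undirected graph of bounded degree, which is the same order of exponent as predecessor following pays. On directed graphs with nonnegative gains the least cost of such a margin is $e^{\Theta(D^2/N)}$, up to a constant factor in $M$. It can therefore be kept bounded exactly when the depth is $O(\sqrt N)$.

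Two questions remain. We do not know whether robustness can be removed from Corollary~\ref{co:undirected} on wide graphs such as 3-D lattices. We also do not know whether $S^2$ can be replaced by $S$ there, as it can for platoons.

\section*{Appendix}
We use the three-lines theorem, Harnack's inequality and the maximum principle in their standard forms~\cite{Ransford}. Assumption~\ref{as:bound} gives $|C_{ij}|\le2K$ in the unit disk. Under Assumptions~\ref{as:bound} and~\ref{as:attract}, Cauchy's estimate then yields, on every link,
\begin{equation}\label{eq:cauchy}
|C_{ij}'(s)|\le4K\quad(|s|\le\tfrac12),\qquad
\re C_{ij}(s)\ge\frac\varepsilon2\quad(|s|\le r_0),\qquad |\Nb_i|\le\frac K\varepsilon .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:delay}]
Let $\re s\ge0$ and $|s|\ge R$. Then $\sum_j|C_{ij}|\le|s|^2/3$, so \eqref{eq:T} gives $|T_i|\le\frac12\max_{j\in\Nb_i}|T_j|$. This shows first that all $|T_i|\le1$, and then, by induction on $k$, that $|T_i|\le2^{-k}$ whenever $d_i\ge k$. Thus $T_a$ is bounded in the strip $0\le\re s\le R$. Its modulus is at most $M$ on the left edge and at most $2^{-D}$ on the right edge. The three-lines theorem and $M\ge1$ give \eqref{eq:delay}.

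The same estimate shows that $M$ is attained at some $|\omega|\le R$. At that frequency, $M\le AF\,\|L_g(\jj\omega)\one\|_2\le AF\sqrt{n_0}\,K(1+R)$, which gives \eqref{eq:AFM}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cone}]
Let $s=-re^{\jj\theta}$. Since $C_{ij}$ is real on the real axis, \eqref{eq:cauchy} gives $|\im C_{ij}(s)|\le4Kr\theta_0$. For $\re z>0$ we have $|z|\le\re z+(\im z)^2/(2\re z)$. Therefore
\[
\sum_{j\in\Nb_i}\big(|C_{ij}|-\re C_{ij}\big)\le\frac K\varepsilon\cdot\frac{16K^2r^2\theta_0^2}{\varepsilon}=\frac{r^2}4<r^2\cos2\theta=\re s^2 .
\]
It follows that $|s^2+\sum_jC_{ij}|>\sum_j|C_{ij}|$ for every $i$. In particular, $s^2I+L_g(s)$ is invertible. If the largest $|T_i|$ exceeded $T_0=1$, then \eqref{eq:T} would fail at a maximizing index.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:left}]
By Cramer's rule $T_a=\chi_a/\chi$, where $\chi_a$ is the determinant of $s^2I+L_g$ with column $a$ replaced by $L_g\one$. For $\re s>-1$, the absolute row sums of both matrices are at most $|s|^2+2K(1+|s|)\le5K|s+2|^2$. Hence
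\begin{equation}\label{eq:det}
|\chi(s)|,\ |\chi_a(s)|\le(5K|s+2|^2)^N .
\end{equation}
The function $U(s)=N\log(5K|s+2|^2)-\log|\chi(s)|$ is thus nonnegative and harmonic in $\re s>-S$. If $\re s\ge0$ and $|s|\ge R$, every eigenvalue of $s^2I+L_g(s)$ has modulus at least $|s|^2/3\ge|s+2|^2/6$, so $U(s)\le N\log(30K)$. Harnack's inequality in the right half-plane gives
\[
U(\tfrac12+\jj\omega)\le2R\,U(R+\jj\omega)\le\tfrac12\Lambda_0N,\qquad\Lambda_0=4R\log(30K).
\]

Consider $\chi_a(s)/\chi(-s)$ and $\chi(s)/\chi(-s)$ in the strip $-\frac12\le\re s\le0$. Both are analytic there. By \eqref{eq:det} and $|s+2|\le|2-s|$, their moduli are at most $e^{U(-s)}$. So they are bounded in the strip, and at most $e^{\Lambda_0N/2}$ on its left edge. On the imaginary axis $|\chi(-s)|=|\chi(s)|$, so their moduli are at most $M$ and $1$, respectively. The three-lines theorem gives, in the strip,
\[
\log\Big|\frac{\chi_a(s)}{\chi(-s)}\Big|\le\log M-\Lambda_0N\re s,\qquad
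H(s):=-\Lambda_0N\re s-\log\Big|\frac{\chi(s)}{\chi(-s)}\Big|\ge0 .
\]
The first inequality says that $\log|T_a|\le\log M+H$. It remains to bound $H$.

Because of the margin, $H$ is harmonic in $|s|<S$. It is odd under reflection in the imaginary axis. Hence
\[
H(\jj re^{\jj\varphi})=\sum_{k\ge1}\alpha_kr^k\sin k\varphi .
\]
On the half-circle $r=S/2$, $0\le\varphi\le\pi$, we have $H\ge0$ and $|\sin k\varphi|\le k\sin\varphi$. As in the classical bound for typically real functions, the formula for the Fourier coefficients gives $|\alpha_k|\le k\alpha_1(S/2)^{1-k}$. Therefore $H\le4\alpha_1r$ for $r\le S/4$.

Finally, $\alpha_1=\Lambda_0N+2\chi'(0)/\chi(0)$, and $\chi(s)=\det L_g(s)+O(s^2)$. By the directed matrix-tree theorem~\cite{Chaiken}, $\det L_g(s)$ is the sum, over all spanning trees directed toward vehicle $0$, of the product of the $N$ functions $C_{ij}(s)$ on the links of the tree. Each factor is positive at $0$ and satisfies $|C_{ij}'(0)|\le(4K/\varepsilon)C_{ij}(0)$. Thus $\chi'(0)/\chi(0)\le4KN/\varepsilon$, and the proposition holds with $\Lambda=4(\Lambda_0+8K/\varepsilon)$.
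\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gap}]
The matrix $X(s)=s^2G(s)$ is analytic in $\Omega=\{\re s>-S\}$, and
\[
\det(ms^2I+L_g(s))=\chi(s)\det\big(I+(m-1)X(s)\big).
\]
So for $s\in\Omega$ the eigenvalues $z_1,\dots,z_N$ of $X(s)$ avoid the ray $(-\infty,-1/\delta]$. The function
\[
\psi(z)=\frac{\sqrt{1+\delta z}-1}{\sqrt{1+\delta z}+1},\qquad\text{with inverse}\quad z=\frac{4\psi}{\delta(1-\psi)^2},
\]
maps the complement of this ray onto the unit disk, and $\psi(0)=0$. By the holomorphic functional calculus, $\psi(X(s))$ is analytic in $\Omega$ and equals $s^2$ times an analytic matrix. Hence, for each $k\ge1$,
\[
h_k(s)=\tr\psi(X(s))^k=\sum_l\psi(z_l)^k
\]
is analytic, is bounded by $N$, and vanishes to order at least $2k$ at $0$.

The function $\zeta(s)=s/(s+2S)$ maps $\Omega$ onto the unit disk, so the Schwarz lemma gives $|h_k|\le N|\zeta|^{2k}$. Since $\limsup_k|h_k|^{1/k}=\max_l|\psi(z_l)|$, we conclude that $|\psi(z_l)|\le|\zeta(s)|^2$ for all $l$. For $s=\sigma>0$ this yields
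\[
|z_l|\le\frac{4\zeta^2}{\delta(1-\zeta^2)^2}=\frac{\sigma^2(\sigma+2S)^2}{4\delta S^2(\sigma+S)^2}\le\frac{\sigma^2}{\delta S^2}.
\]
The $z_l$ are the numbers $\sigma^2/(\sigma^2+\lambda)$, where $\lambda$ is an eigenvalue of $L_g(\sigma)$. This proves the claim for $\sigma>0$, and the case $\sigma=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:walk}]
Let $\Theta$ be the duration of the walk. Its survival function is $(e^{-tL_g(\sigma)}\one)_a$, so its density is $(e^{-tL_g(\sigma)}L_g(\sigma)\one)_a$. Consequently
\[
\mathbb E\,e^{-\sigma^2\Theta}=\big((\sigma^2I+L_g(\sigma))^{-1}L_g(\sigma)\one\big)_a=T_a(\sigma).
\]
Jensen's inequality gives $T_a(\sigma)\ge e^{-\sigma^2\tau(\sigma)}$. Comparing this with \eqref{eq:delay} completes the proof.
\end{proof}

\end{document}
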